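# Identifying causes and confounders from ranks alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that causal order can be identified when hidden confounders of arbitrary number and dependence are present and, in addition, every variable is recorded on an unknown monotone scale. The model assumes that, on some scale, each variable is a function of its parents plus a confounding term plus Gaussian noise of unknown, arbitrarily small variance. Under a mild condition on characteristic functions, we prove that the copula determines all ancestral relations unless a mechanism lies in an explicit exceptional family. For two variables this family cannot be reduced. It contains no nonlinear polynomial, logistic function or spline. If the confounders have lighter than Gaussian tails and the noise terms are independent, the graph, the mechanisms, the law of the confounders and all interventional distributions are identifiable too. We also give a consistent estimator of the causal order that uses only ranks.

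## 1 Introduction

Additive noise models infer the direction of a causal influence from observational data [Hoyer et al., 2009, Peters et al., 2014]. They rest on two assumptions that are hard to defend in practice: no common cause is hidden, and the variables are measured on the very scale on which the noise is additive.

Janzing et al. [2009] addressed the first assumption with their model of confounders with additive noise (CAN),

$$X=u(T)+N_X,\qquad Y=v(T)+N_Y. \qquad (1)$$

They proved identifiability in a small-noise limit and suggested that nonlinearity helps to identify causal structure even under confounding. Schennach and Hu [2013] and Gassiat et al. [2022] later gave identifiability results for models of the form (1). This model does not allow a direct effect and a confounder to be present together.

For linear non-Gaussian models, that combination is treated by Hoyer et al. [2008] and Salehkaleybar et al. [2020]. In the nonlinear case, Maeda and Shimizu [2021] leave confounded pairs unoriented, and Ashman et al. [2023] assume that they are not adjacent. Pham et al. [2026] orient some of them with the help of further observed variables. Li et al. [2024] allow confounded edges if the errors are jointly Gaussian and the mechanisms grow sublinearly. All of these results take the scale of measurement as given.

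The post-nonlinear model of Zhang and Hyvärinen [2009] removes the second assumption and can be fitted from ranks [Keropyan et al., 2023], but it excludes confounders. Results that combine unknown scales with confounding require a restricted latent factor structure [Kaltenpoth and Vreeken, 2023] or an exogenous covariate [Chiappori et al., 2015]. Here we drop both assumptions without such requirements.

**Definition 1** *A post-nonlinear CAN model (PCAN model) on a DAG with nodes $1,\dots,d$ is given by*

$$Z_j=f_j(Z_{\mathrm{pa}(j)})+E_j,\qquad E_j=U_j+N_j,\qquad X_j=g_j(Z_j). \qquad (2)$$

*The $f_j$ are continuous, the $g_j$ are continuous and strictly increasing, $U$ is an arbitrary random vector, and $N$ is a nondegenerate centered Gaussian vector independent of $U$. Only $X$ is observed.*

The vector $U$ collects the effects of all hidden common causes and any non-Gaussian part of the noise. In (1) it is $(u(T),v(T))$. Since the $g_j$ are unknown, the available information is the copula of $X$, the population version of the ranks. A second model, marked by tildes, has the same copula exactly if $\tilde Z$ is distributed as $(a_1(Z_1),\dots,a_d(Z_d))$ for increasing bijections $a_j$ of $\mathbb R$. We then take $\tilde Z_j=a_j(Z_j)$.

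**Definition 2** *A real random variable $V$ has a* Gaussian component given $W$ *if $(V,W)$ is distributed as $(V_0+N,W)$, where $N\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, is independent of $(V_0,W)$. We omit "given $W$" if $W$ is constant.*

*An edge $m\to k$ is* degenerate *if there is an increasing bijection $a$ of $\mathbb R$ such that $a(Z_m)$ has a Gaussian component and*

$$f_k(z)=c_0+c_1z_m+c_2\,a(z_m), \qquad (3)$$

*where $c_0,c_1,c_2$ may depend on the other parents of $k$.*

Our main result, Theorem 1, says that the copula of a model without degenerate edges determines all ancestral relations. Apart from a mild condition on its characteristic function, $U$ is unrestricted. No instrument, proxy, growth condition or genericity assumption is used. Theorem 2 describes when the unknown scales are themselves determined. Theorem 3 identifies the whole model when the confounders have light tails.

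Section 2 proves these results, Section 3 derives an estimator, and Section 4 shows by examples where identifiability ends. One construction is deferred to the Appendix.

## 2 Identifiability

Let $V$ have a Gaussian component given a real variable $W$, and let $\varphi_\sigma$ be the density of $N$. Define

$$\psi_t(z):=\mathbb E\big[\varphi_\sigma(z-V_0)\,e^{itW}\big],\qquad z\in\mathbb C,\ t\in\mathbb R .$$

Then $\psi_0$ is the density of $V$, and expanding the square in $\varphi_\sigma$ gives

$$\psi_t(x+iy)=e^{y^2/2\sigma^2}\,\psi_0(x)\;\mathbb E\big[e^{itW-iyN/\sigma^2}\,\big|\,V=x\big]. \qquad (4)$$

So $\psi_t$ is entire of order at most 2. It is continuous in $t$, locally uniformly in $z$. Write $\|G\|_r:=\max_{|z|\le r}|G(z)|$. The distribution function $F$ of $V$ is entire, with $\log\|F\|_r=O(r^2)$. Since $\psi_0(x)\to0$ as $x\to\pm\infty$, (4) shows that $F$ is bounded on every horizontal strip and tends uniformly to 0 and 1 at its two ends.

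If $a(V)$ also has a Gaussian component, with distribution function $\tilde F$, then $a=\tilde F^{-1}\circ F$ is real analytic. The difficulty is that $a$ does not extend to the complex plane, so the growth of functions on the two scales cannot be compared directly. We overcome this by passing to a common parameter.

We use the following classical facts about entire functions [Boas, 1954, Hayman, 1964].

- **(F1)** [Pólya, 1926] For nonconstant $\alpha$ there is $c>0$ such that $\|K\circ\alpha\|_r\ge\|K\|_{c\|\alpha\|_{r/2}}$ for all $K$ and all large $r$. Hence, if $K\circ\alpha$ is nonconstant and of finite order, then $\alpha$ has finite order, and $\alpha$ is a polynomial or $K$ has order zero.
- **(F2)** (Phragmén–Lindelöf) A function of order less than $n$ that is bounded on the sides of a sector of angle $\pi/n$ is bounded inside it. A nonconstant $G$ that is bounded on a line satisfies $\log\|G\|_r\ge cr$ for some $c>0$ and all large $r$.
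- **(F3)** (Wiman) If $H$ is nonconstant and of order less than $1/2$, then $\limsup_{r\to\infty}\min_{|w|=r}|H(w)|=\infty$.
- **(F4)** (Hadamard) An entire quotient of functions of order at most $\rho$ has order at most $\rho$. If it has no zeros, it is the exponential of a polynomial of degree at most $\rho$.

### 2.1 Two scales with a Gaussian component

In this subsection, $F$ and $\tilde F$ are distribution functions with Gaussian components, and $F=\tilde F\circ a$. We call meromorphic functions $M,\tilde M$ on $\mathbb C$ a *matched pair* if $M=\tilde M\circ a$ on $\mathbb R$. The first lemma is proved in the Appendix.

**Lemma 1** *There are entire functions $\alpha,\tilde\alpha$ with $\alpha=\tilde\alpha\circ a$ on $\mathbb R$ such that every matched pair has the form $M=H_M\circ\alpha$, $\tilde M=H_M\circ\tilde\alpha$, with $H_M$ meromorphic on $\mathbb C$. The function $H:=H_F$ is entire.*

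**Lemma 2** *Suppose that $a$ is not affine. Then:*

1. *$\alpha$ and $\tilde\alpha$ are transcendental, of finite order, and map $\mathbb C$ onto $\mathbb C$.*
2. *There is $w_+\in\mathbb C$ such that $\alpha(x+iy)\to w_+$ and $\tilde\alpha(x+iy)\to w_+$ as $x\to+\infty$, uniformly for bounded $y$.*
3. *If $K$ is entire and $K\circ\alpha$ has finite order, then $\log\|K\|_R\le(\log R)^\ell$ for some $\ell$ and all large $R$.*

Proof: We first show that if $F=K\circ\beta$, with $K$ entire and $\beta$ a polynomial of degree $n$, then $n=1$. Near infinity, $\beta$ is a constant times the $n$th power of a univalent function $z+O(1)$. Therefore $F(z)=F(\omega z+O(1))$ for each $n$th root of unity $\omega$.

If $n$ is even, the choice $\omega=-1$ contradicts the different limits of $F$ at the two ends of a strip. If $n\ge3$ is odd, then $F$ is bounded on $n$ lines that cut the plane into sectors of angle $\pi/n$. Its order is at most $2<n$, so it is constant by (F2), which is false. Thus $n=1$. The same holds for $\tilde F$.

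(1) If $\alpha$ were a polynomial, it would be affine. Then $H$ would have the order of $F$, which is positive by (F2). By (F1), $\tilde\alpha$ would be a polynomial, hence affine, and so would $a$. By symmetry, both $\alpha$ and $\tilde\alpha$ are transcendental. By (F1) they have finite order, and $H$ has order zero.

If $\alpha$ omitted a value $w_0$, then $\alpha=w_0+e^\beta$ with $\beta$ entire. The function $s\mapsto H(w_0+e^s)$ is bounded on the imaginary axis, so it has positive order. Hence $\beta$ would be a polynomial, thus affine, and $F$ would be periodic. A real period contradicts monotonicity, and a non-real period makes $F$ bounded on $\mathbb C$. The same argument applies to $\tilde\alpha$.

(2) The image under $\alpha$ of a horizontal strip containing $\mathbb R$ is connected, and $H$ is bounded on it. By (F3), this image is bounded. The cluster set of $\alpha$ at the right end of the strip is therefore nonempty, compact and connected. It lies in the discrete set $H^{-1}(1)$, so it is a single point $w_+$. The same holds for $\tilde\alpha$, and the limits agree because $\alpha=\tilde\alpha\circ a$.

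(3) Since $\alpha$ is bounded on $\mathbb R$, (F2) gives $\log\|\alpha\|_r\ge cr$. Insert this into the inequality in (F1). □

Lemma 2 shows that the mechanisms in common use are never degenerate.

**Corollary 1** *Suppose that, for some values of the other parents, the function $z_m\mapsto f_k(z)$ either is not real analytic, or is not affine and extends meromorphically to $\mathbb C$. Then the edge $m\to k$ is not degenerate.*

Proof: The right side of (3) is real analytic in $z_m$. If it is meromorphic and not affine, the same is true of $a$. Then $(a,\mathrm{id})$ is a matched pair, so $\mathrm{id}=H_a\circ\tilde\alpha$. This makes the entire function $\tilde\alpha$ injective, hence affine, contrary to Lemma 2. □

This covers nonlinear polynomials, rational and trigonometric functions, $\tanh$, finite sums of Gaussian bumps, splines and ReLU networks.

### 2.2 The causal order

The next lemma is the core of the paper. It limits which causal effects can be traded for a change of scale together with a change of confounder.

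**Lemma 3** *Let $a$ be an increasing bijection of $\mathbb R$ and let $f$ be continuous. Suppose that $V$ has a Gaussian component given $W$, and that $a(V)$ has a Gaussian component given $W+f(V)$. If the characteristic function of $W$ does not have compact support, then*

$$f(x)=c_0+c_1x+c_2\,a(x)$$

*for some constants $c_0,c_1,c_2$.*

Proof: Let $\psi_t$ belong to $(V,W)$, and let $\tilde\psi_t$ belong to $(a(V),W+f(V))$. We may use the same $\sigma$ for both, by decreasing the larger one. The conditional characteristic functions $\chi_t:=\psi_t/\psi_0$ and $\tilde\chi_t:=\tilde\psi_t/\tilde\psi_0$ are meromorphic, and

$$\tilde\chi_t(a(x))=e^{itf(x)}\chi_t(x),\qquad x\in\mathbb R. \qquad (5)$$

Choose $t_0>0$ such that $\psi_t\not\equiv0$ for $|t|\le t_0$.

**Affine scale.** This is the elementary case, and we may assume $a=\mathrm{id}$. For $0<t\le t_0$, the meromorphic function $R_t:=\tilde\psi_t/\psi_t$ equals $e^{itf}$ on $\mathbb R$. So $R_t=(R_{t/q})^q$ for every $q\in\mathbb N$, and $R_t$ has neither zeros nor poles. By (F4) and continuity, $f(x)=\lambda x^2+c_1x+c_0$.

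We exclude $\lambda\neq0$ by an argument in the spirit of the uncertainty principle of Hardy [1933]. We now have $\tilde\psi_t=e^{itf}\psi_t$ on $\mathbb C$ for all $t$. Applying (4) to both $\psi_t$ and $\tilde\psi_t$ yields

$$\log|\psi_t(x+iy)|\le C+\frac{y^2}{2\sigma^2}+\min(0,\,2\lambda txy)+|c_1ty|.$$

The mean of the right side over the circle $|z|=r$ is $r^2\big(\frac1{4\sigma^2}-\frac{|\lambda t|}{\pi}\big)+O(r)$. If $\psi_t\not\equiv0$, the mean of the left side is finite and nondecreasing in $r$, so $|\lambda t|\le\pi/(4\sigma^2)$. Since $\int\psi_t=\mathbb Ee^{itW}$ is nonzero for arbitrarily large $t$, we get $\lambda=0$.

**Non-affine scale.** Take $\alpha,\tilde\alpha,H,w_+$ from Lemmas 1 and 2. We will split $\chi_t$ into a function of $\alpha$ and an exponential factor, and then show that the exponent is affine. Let $0<|t|\le t_0$.

*Step 1: zeros and poles depend only on $\alpha$.* For every integer $q\ne0$, the factor $e^{itf}$ in (5) cancels from $\chi_t/(\chi_{t/q})^q$. This function and its counterpart with tildes are thus a matched pair. Call their outer function $H_{t,q}$.

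Fix $w\in\mathbb C$. By surjectivity there are $z,\tilde z$ with $\alpha(z)=\tilde\alpha(\tilde z)=w$. Let $e,\tilde e$ be the local degrees of $\alpha,\tilde\alpha$ at these points. Put $\nu(t):=\operatorname{ord}_z\chi_t/e$ and $\tilde\nu(t):=\operatorname{ord}_{\tilde z}\tilde\chi_t/\tilde e$, with poles counted negatively. Then

$$\nu(t)-q\,\nu(t/q)=\operatorname{ord}_wH_{t,q}=\tilde\nu(t)-q\,\tilde\nu(t/q).$$

For $q=e\tilde en$, both $q\nu(t/q)$ and $q\tilde\nu(t/q)$ are multiples of $n$. Hence $\nu(t)$ is an integer, and $\nu(t)-\tilde\nu(t)$ is divisible by every $n$, so it vanishes. Since $z$ and $\tilde z$ can be varied separately, the common value depends only on $w$ and $t$. We denote it by $\nu_t(w)$.

*Step 2: factorization.* Since $\psi_0=(H'\circ\alpha)\,\alpha'$, we have

$$\theta_t:=\psi_t/\alpha'=\chi_t\cdot(H'\circ\alpha).$$

At $z$, we have $\operatorname{ord}_z\theta_t=e\,\mu_t(w)$, where $\mu_t(w):=\nu_t(w)+\operatorname{ord}_wH'$ is an integer. We also have $\operatorname{ord}_z\theta_t\ge-(e-1)$, because $\psi_t$ is entire. Therefore $\mu_t\ge0$. So $\theta_t$ is entire, and it has finite order by (F4).

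Moreover, $\theta_t\theta_{-t}=K\circ\alpha$, where $K:=(H')^2H_{t,-1}$ is entire with zeros of multiplicities $\mu_t+\mu_{-t}$. By Lemma 2(3) and Jensen's formula, $K$ has $O((\log R)^\ell)$ zeros in the disc of radius $R$. Thus the product

$$h_t(w):=w^{\mu_t(0)}\prod_{w'\ne0}(1-w/w')^{\mu_t(w')}$$

converges, and $\log\|h_t\|_R=O((\log R)^{\ell+1})$. It follows that $h_t\circ\alpha$ has finite order. It has the same zeros as $\theta_t$. The same is true of $h_t\circ\tilde\alpha$ and $\tilde\psi_t/\tilde\alpha'$. By (F4), there are polynomials $P_t,\tilde P_t$ with

$$\chi_t=e^{P_t}\cdot\frac{h_t}{H'}\circ\alpha,\qquad\tilde\chi_t=e^{\tilde P_t}\cdot\frac{h_t}{H'}\circ\tilde\alpha. \qquad (6)$$

Also by (F4), $K/(h_th_{-t})$ is constant. Hence $P_t+P_{-t}$ and $\tilde P_t+\tilde P_{-t}$ are constant. From (5), (6) and continuity we obtain

$$itf(x)=\tilde P_t(a(x))-P_t(x)+\text{const}. \qquad (7)$$

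*Step 3: the factor $h_t/H'$ at $w_+$.* Choose $z_0$ with $\alpha(z_0)=w_+$. As $t\to0$, $\psi_t\to\psi_0$ locally uniformly. So $\operatorname{ord}_{z_0}\psi_{\pm t}\le\operatorname{ord}_{z_0}\psi_0$ for small $t$, which means $\nu_{\pm t}(w_+)\le0$.

On the other hand, $|\chi_t\chi_{-t}|\le1$ on $\mathbb R$, and $\alpha(x)\to w_+$. So $H_{t,-1}$ has no pole at $w_+$, which means $\nu_t(w_+)+\nu_{-t}(w_+)\ge0$. Both numbers therefore vanish. We fix such a small $t\ne0$. Then $h_{\pm t}/H'$ is finite and nonzero at $w_+$.

*Step 4: the polynomials are affine.* Differentiating $\psi_0$ twice gives

$$\operatorname{Var}(N\mid V=x)=\sigma^2+\sigma^4(\log\psi_0)''(x).$$

Since $\log\psi_0$ is bounded above, there are $x_n\to\infty$ at which this variance is at most $2\sigma^2$. For $|y|\le\sigma/2$ we then have

$$\big|\mathbb E[e^{-iyN/\sigma^2}\mid V=x_n]\big|\ge1-y^2/\sigma^2\ge3/4 .$$

By (4), $|\chi_{\pm t}(x_n+iy)|\le4/3$. By (6), Step 3 and Lemma 2(2), $\operatorname{Re}P_{\pm t}(x_n+iy)$ is bounded above. Since $P_t+P_{-t}$ is constant, $\operatorname{Re}P_t(x_n+iy)$ is bounded.

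Taking $y=0$ shows that $P_t=\text{const}+iQ$ with a real polynomial $Q$. Taking $y=\sigma/2$ shows that $\operatorname{Im}Q(x+i\sigma/2)$ is bounded along $x_n$. For nonconstant $Q$, this is a polynomial in $x$ of degree $\deg Q-1$. Hence $\deg Q\le1$. The same argument applies to $\tilde P_t$, and (7) proves the claim. □

A set of nodes is *ancestral* if it contains the parents of its members. A *causal order* lists every node after its parents.

**Theorem 1** *Consider a PCAN model without degenerate edges in which no $U_j$ has a compactly supported characteristic function.*

1. *Let $A$ be ancestral and $m\in A$. Then $m$ has no child in $A$ if and only if $a(Z_m)$ has a Gaussian component given $Z_{A\setminus m}$ for some increasing bijection $a$. The latter condition depends only on the copula.*
2. *If any other PCAN model has the same copula, each of its causal orders is a causal order of the first model. In particular, it contains every ancestral relation of the first model. If it also satisfies the assumptions above, the two models have the same ancestral relations.*

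The condition on $U_j$ holds, for instance, if $U_j$ is infinitely divisible or its moment generating function is finite near zero.

Proof: Definition 2 shows that a Gaussian component of $V$ given $W$ survives three operations: adding a function of $W$ to $V$, replacing $W$ by a function of $W$, and conditioning on almost any value of a part of $W$. By moving part of $N$ into $U$, we may assume $N\sim\mathcal N(0,\sigma^2I)$. So $E_m$ has a Gaussian component given $E_{-m}$. Since the non-descendants of $m$ are functions of $E_{-m}$, the variable $Z_m$ has a Gaussian component given its non-descendants. This holds in every PCAN model and proves "only if" in (1).

Conversely, let $a$ be as in (1), and suppose that $m$ has a child in $A$. Let $k$ be the first such child in a causal order. Let $B$ consist of the members of $A\setminus m$ that precede $k$. Then $B$ is ancestral, $\mathrm{pa}(m)\subset B$ and $\mathrm{pa}(k)\subset B\cup\{m\}$. The vectors $Z_B$ and $E_B$ determine each other. Conditionally on almost any value $Z_B=z$, therefore, $V:=Z_m$ has a Gaussian component given $W:=E_k$, and $a(V)$ has one given $Z_k=W+f_k(z,V)$.

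Choose $t_n\to\infty$ with $\mathbb Ee^{it_nE_k}\ne0$. The product of $\mathbb E[e^{it_nE_k}\mid E_B=\cdot\,]$ with the density of $E_B$ is a Gaussian convolution with nonzero integral. It is real analytic, so it is nonzero almost everywhere. Thus Lemma 3 applies for almost every $z$, and gives

$$f_k(z,\cdot)\in\operatorname{span}\{1,\mathrm{id},a\}.$$

This space is closed under pointwise limits, $f_k$ is continuous, and $Z_B$ has a positive density. So the inclusion holds for all $z$. Since $a(Z_m)$ has a Gaussian component, the edge $m\to k$ is degenerate, a contradiction.

For (2), let $j_1,\dots,j_d$ be a causal order of the second model. Suppose that $A=\{j_1,\dots,j_r\}$ is ancestral in the first model, as it is for $r=d$. By the first paragraph, applied to the second model, $a_{j_r}(Z_{j_r})$ has a Gaussian component given $Z_{A\setminus j_r}$. By (1), $j_r$ has no child in $A$ in the first model, so $A\setminus j_r$ is ancestral there. Downward induction proves the claim about orders. Finally, $i$ is an ancestor of $j$ in a DAG exactly if it precedes $j$ in every causal order. □

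### 2.3 Scales, effects and confounders

A single distribution says nothing about the scale, since it can be made Gaussian by a monotone map. Two conditional distributions usually determine the scale up to an affine map.

We call a random vector $U$ *light* if $\mathbb E\exp(c|U|^2)<\infty$ for all $c$. Bounded vectors are light. For a light vector, $\log\mathbb Ee^{\eta\cdot U}=o(|\eta|^2)$ as $|\eta|\to\infty$.

**Theorem 2** *Let $F_0\neq F_1$ be distribution functions and $a$ an increasing bijection. Suppose that $F_0$, $F_1$, $F_0\circ a^{-1}$ and $F_1\circ a^{-1}$ all have Gaussian components. Then $a$ is affine under each of the following conditions.*

1. *There is no $k\in\mathbb N$ such that, near $+\infty$, $F_1$ is a convergent power series in $(1-F_0)^{1/k}$.*
2. *For some $c>0$, $1-F_0(x)=O(e^{-cx^2})$ as $x\to+\infty$, and $F_0,F_1$ satisfy no nontrivial polynomial relation.*
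3. *$F_0$ and $F_1$ are convolutions of the same Gaussian law with light laws.*

Proof: We first record a growth estimate. If $G\not\equiv0$ is entire and $G(x)=O(e^{-cx^2})$ as $x\to+\infty$, then for some $c'>0$

$$\log\|G\|_r\ge c'r^2\quad\text{for all large }r. \qquad (8)$$

To see this, fix $z_0$ with $G(z_0)\ne0$. Apply the two-constants theorem in the disc $|z|<r$ slit along $[r/4,r/2]$. By scaling, the harmonic measure of the slit at $z_0$ stays bounded below. Hence $\log|G(z_0)|\le\log^+\|G\|_r-c''r^2$ for large $r$.

Suppose now that $a$ is not affine, and apply Lemmas 1 and 2 with $F=F_0$. Then $F_i=H_i\circ\alpha$ for $i=0,1$, and $H_i$ is entire because $\alpha$ is onto. In a suitable local coordinate $\kappa$ at $w_+$ we have $1-H_0=\kappa^k$. Thus $\kappa(\alpha(x))$ is a fixed root of unity times $(1-F_0(x))^{1/k}$ for large $x$. Expanding $H_1$ in powers of $\kappa$ contradicts (1).

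Under (2) or (3), the same relation gives $\alpha(x)-w_+=O(e^{-cx^2})$ for some $c>0$. By (8), $\log\|\alpha\|_r\ge c'r^2$. Since $\log\|F_i\|_r=O(r^2)$, (F1) gives $\log\|H_i\|_R=O(\log R)$. So $H_0$ and $H_1$ are polynomials, which contradicts (2).

Under (3), $F_i'(z)=e^{-z^2/2\sigma^2}L_i(z)$ with $L_i$ entire and $\log^+\|L_i\|_r=o(r^2)$. The density ratio $M=L_1/L_0$ is matched with the density ratio on the other scale, so $M=H_M\circ\alpha$. Exchanging $L_0$ and $L_1$ if necessary, we may assume that $b:=H_M(w_+)$ is finite. Then $L_1-bL_0=L_0\,(M-b)$ has Gaussian decay as $x\to+\infty$. By (8) it vanishes identically. Hence $F_0=F_1$, a contradiction. □

For two variables, this also restricts the causal effect under confounders that need not be light.

**Corollary 2** *Let $d=2$, and let a model with the edge $1\to2$ satisfy the assumptions of Theorem 1. Suppose that two distinct conditional distribution functions of $Z_2$ given $Z_1$ satisfy one of the conditions of Theorem 2. Then every PCAN model with the same copula has the edge $1\to2$, its scale is $a_2(z)=\lambda z+b$, and*

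$$\tilde f_2(a_1(z))=\lambda f_2(z)+c_0+c_1z+c_2\,a_1(z).$$

Proof: Theorem 1 gives the edge. In both models, the conditional laws of the second variable have Gaussian components and depend continuously on the first variable. So Theorem 2 gives the scale. Now apply Lemma 3 with $V=Z_1$, $W=E_2$ and $W+f(V)=\tilde E_2/\lambda$. □

Light tails remove the remaining ambiguity. Call a PCAN model *light* if $U$ is light and the $N_j$ are independent. Call $j$ *confounded* if $U_j$ is not independent of $U_{-j}$. We delete any edge on which the mechanism does not depend.

**Theorem 3** *Let two light PCAN models have the same copula, and let the first have no degenerate edge.*

1. *The models have the same DAG and the same set $C$ of confounded nodes.*
2. *If $k$ has a parent or is confounded, then $a_k$ is affine, with slope $\lambda_k$ say, and $\tilde f_k(a(z))=\lambda_kf_k(z)+\mathrm{const}$.*
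3. *For $j\in C$ we have $\operatorname{Var}\tilde N_j=\lambda_j^2\operatorname{Var}N_j$, and $\tilde U_C$ has the law of $(\lambda_jU_j)_{j\in C}$ up to translation.*
4. *If the models induce the same law of $X$, they induce the same law under every intervention on $X$.*

Proof: By Theorem 1 we may assume that $1,\dots,d$ is a causal order of both models. Put $\sigma_j^2=\operatorname{Var}N_j$. Conditioning on $Z_{<k}=z$ fixes $E_{<k}=e$ and reweights the law of $U$ by the bounded function $\prod_{j<k}\varphi_{\sigma_j}(e_j-U_j)$. So the conditional law of $Z_k$ is the convolution of $\mathcal N(0,\sigma_k^2)$ with a light law, and it is continuous in $z$. With $\eta_j=e_j/\sigma_j^2$,

$$\log\mathbb E[e^{\tau Z_k}\mid z]=\tau f_k(z)+\tfrac12\sigma_k^2\tau^2+\Lambda(\eta,\tau)-\Lambda(\eta,0),$$

where

$$\Lambda(\eta,\tau):=\log\mathbb E\exp\Big(\tau U_k+\sum_{j<k}\big(\eta_jU_j-U_j^2/2\sigma_j^2\big)\Big).$$

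The function $\Lambda$ is convex, and its oscillation on the ball of radius $4\tau$ is $o(\tau^2)$. Its Lipschitz constant on the ball of radius $2\tau$ is therefore $o(\tau)$. Hence

$$f_k(z)-f_k(z')=\lim_{\tau\to\infty}\frac1\tau\log\frac{\mathbb E[e^{\tau Z_k}\mid z]}{\mathbb E[e^{\tau Z_k}\mid z']}. \qquad (9)$$

The same formula holds in the second model.

If the conditional law of $Z_k$ varies with $z$, then $a_k$ is affine by Theorem 2(3), and (9) gives $\tilde f_k\circ a=\lambda_kf_k+\text{const}$. Otherwise, (9) shows that both $f_k$ and $\tilde f_k$ are constant. So the DAGs agree, and (2) holds for nodes with parents. In either case there is an increasing bijection $b_k$, equal to $a_k$ up to translations, with

$$a_k\big(f_k(z)+e\big)=\tilde f_k(a(z))+b_k(e)\quad\text{for all }z\text{ and all }e\in\mathbb R.$$

In particular $\tilde E_k=b_k(E_k)$. If the laws of $X$ agree, then $g_k=\tilde g_k\circ a_k$. Both models then assign to $X_k$ the same function of its observed parents and $E_k$, which proves (4).

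Dividing characteristic functions shows that $j$ is confounded exactly if $E_j$ is not independent of $E_{-j}$. The maps $b_j$ preserve this property, which completes (1). For $j\in C$, apply Theorem 2(3) to two different conditional laws of $E_j$ given $E_{-j}$. This shows that $b_j$ is affine and completes (2). Finally, $\sigma_j^2=\lim_{\tau\to\infty}2\tau^{-2}\log\mathbb Ee^{\tau E_j}$, and removing the Gaussian factor from the characteristic function of $E_C$ gives (3). □

Among light models without degenerate edges, ranks thus distinguish all five explanations of a dependence between two variables: an edge in either direction, a confounder alone, and a confounder together with an edge in either direction. For a light model (1) with dependent effects, they determine the law of $(u(T),v(T))$ up to the units and origins of the two axes.

## 3 Identifying the Causal Order from Data

Theorem 1 suggests removing childless nodes one at a time. For $m\in A$ and $J\in\mathbb N$, let $\mathcal C(m,A,J)$ be the set of laws on $[0,1]^A$ of the vectors

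$$\big(F(V_0+N),\,R\big).$$

Here the first entry is coordinate $m$, and $R$ takes values in $[0,1]^{A\setminus m}$. The variable $N$ is standard Gaussian and independent of $(V_0,R)$. We require $\mathbb E|V_0|\le J$, and $F$ is the distribution function of $V_0+N$.

Given $n$ i.i.d. observations, let $\hat P_A$ be the empirical law of the ranks of the variables in $A$, divided by $n$. Let $\hat J(m,A)$ be the least $J$ for which $\hat P_A$ is within bounded-Lipschitz distance $1/\log n$ of $\mathcal C(m,A,J)$, or $\infty$ if there is none.

**Algorithm 1** Causal order from ranks

1. Set $A:=\{1,\dots,d\}$.
2. Choose $m\in A$ that minimizes $\hat J(m,A)$, give it position $|A|$, and remove it from $A$.
3. Repeat step 2 until $A$ is empty, and output the resulting order.

**Theorem 4** *Under the assumptions of Theorem 1, and if $\mathbb E|Z_j|<\infty$ for all $j$, Algorithm 1 almost surely returns a causal order for all large $n$.*

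Proof: The laws of $(V_0,R)$ with $\mathbb E|V_0|\le J$ form a weakly compact set. Along a convergent sequence of them, the functions $F$ converge uniformly. Hence $\mathcal C(m,A,J)$ is compact. By the Dvoretzky–Kiefer–Wolfowitz inequality for the margins and Hoeffding's inequality on a grid, $\hat P_A$ converges almost surely at a polynomial rate to the copula $P_A$.

Let $A$ be ancestral. If $m$ has no child in $A$, then $P_A\in\mathcal C(m,A,J)$ for some $J$, so $\hat J(m,A)\le J$ eventually. If $m$ has a child in $A$, then by Theorem 1 the law $P_A$ has positive distance from each $\mathcal C(m,A,J)$, so $\hat J(m,A)\to\infty$. Thus the algorithm eventually removes a childless node from each ancestral set, and what remains is again ancestral. □

The procedure needs no knowledge of the noise variances. We make no claim about its running time. The convergence cannot be uniform over all models, since every density is a total variation limit of Gaussian convolutions, which are models without edges.

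## 4 Examples

**A confounded edge.** Let $Z_1=u(T)+N_1$ and $Z_2=\tanh(Z_1)+v(T)+N_2$, with independent Gaussian noise terms and a hidden $T$ of any dimension. Suppose that $v(T)$ has a finite moment generating function near zero. By Corollary 1 and Theorem 1, no choice of scales and confounders reproduces the ranks without the edge $1\to2$. If $u$ and $v$ are bounded, Theorem 3 also identifies the effect among light models.

**Degenerate edges can be invisible.** Let $Z_1=E_1$, and let $f_2(z)=c_0+c_1z+c_2a(z)$ be any function of the form (3). Choose $E_2=-c_1E_1+N'$ with an independent Gaussian $N'$. Then

$$\big(a(Z_1),Z_2\big)=\big(a(Z_1),\ c_0+c_2a(Z_1)+N'\big)$$

is a nondegenerate Gaussian vector plus an independent vector. It is a PCAN model with no edge. So for two variables, nondegeneracy is necessary as well as sufficient for an edge to be detectable under all confounders allowed in Theorem 1.

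**Direct edges need a restriction on the confounders.** In a chain $1\to2\to3$ we can write

$$Z_3=\big[f_3(Z_2)+Z_2-f_2(Z_1)\big]+(E_3-E_2).$$

This is a PCAN model with the additional edge $1\to3$. Hence ancestral relations cannot be replaced by edges in Theorem 1.

**Polynomial dependence hides the scale.** Let $V_1,\dots,V_n$ be i.i.d. with a Gaussian component. Let $V$ be the $W$th smallest of them, where $W$ is independent and uniform on $\{1,\dots,n\}$. The average of the $n$ Gaussian terms is independent of their deviations from it, so $V$ has a Gaussian component given $W$. The same holds for $a(V)$ whenever $a(V_1)$ has a Gaussian component. The conditional distribution functions are polynomials in that of $V_1$. Thus the exception in Theorem 2(2) does occur.

**Laplace noise is not enough.** Let $p(x,w)\propto\exp(-\sqrt{1+x^2+w^2})$ and $q(x,y)=p(x,y-\sin x)$. All derivatives of $q$ up to order four are bounded in modulus by a multiple of $q$. So $(1-\varepsilon^2\partial_x^2)(1-\varepsilon^2\partial_y^2)q$ is a probability density for small $\varepsilon$, and $q$ is its convolution with independent Laplace noise. The same applies to $p$. With Laplace noise in Definition 1, the law $q$ would be explained both by the mechanism $\sin$ and by confounding alone.

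## 5 Conclusion and Future Work

Additive noise identifies causal order without causal sufficiency and without a known scale of measurement, provided that the noise has a Gaussian component. The mechanisms that can escape detection are linear combinations of a constant, the cause, and one rescaling of the cause that also has a Gaussian component. With light confounders and independent noise terms, the effects and the law of the confounders are identified as well.

Two questions remain open. We have not classified the equivalent mechanisms for more than two variables when the confounders are not light. We also have no convergence rates. The proofs use analytic continuation, so useful finite-sample guarantees will probably require a lower bound on the Gaussian share of the variance and restrictions on the mechanisms.

## Appendix: proof of Lemma 1

The construction adapts the classical Riemann surface of an analytic curve. Eremenko and Rubel [1996] use a quotient of this kind to obtain common right factors of entire functions. Here we apply it to two planes at once.

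Let $D$ be the disjoint union of two copies of $\mathbb C$. Regard each matched pair as one meromorphic function $M$ on $D$. The pair $(F,\tilde F)$ gives a holomorphic, locally nonconstant function, which we again call $F$. For $p,q\in D$, write $p\sim q$ if there are nonconstant holomorphic germs $\gamma,\delta$ at $0$ with

$$\gamma(0)=p,\qquad\delta(0)=q,\qquad M\circ\gamma=M\circ\delta\ \text{ for all }M.$$

This is an equivalence relation. Transitivity holds because two nonconstant germs into the same point have normal forms $s^m$ and $s^n$, and so have the common reparameterization $s^{mn}$. Let $\pi:D\to\mathcal S$ be the quotient map. It is open, since $\gamma$ and $\delta$ are open and $\gamma(s)\sim\delta(s)$ for all small $s$.

**Charts.** Around $p$ choose a coordinate disc $\Delta_p$ on which $F=F(p)+\zeta^e$. Let $\Gamma_p$ be the group of those $e$th roots of unity $\omega$ for which $M(\omega\zeta)\equiv M(\zeta)$ for all $M$. If two points of $\Delta_p$ are equivalent, their germs satisfy $\gamma^e=\delta^e$. So $\delta=\omega\gamma$, and $\omega\in\Gamma_p$ by the identity theorem. The equivalence classes in $\Delta_p$ are thus the orbits of $\Gamma_p$, and $\zeta^{|\Gamma_p|}$ is a chart on $\pi(\Delta_p)$.

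Each transition map is continuous. By the definition of $\sim$, it becomes holomorphic after composition with a nonconstant holomorphic germ, so it is itself holomorphic. Every $M$ descends to a meromorphic function on $\mathcal S$, and $F$ descends to a holomorphic one.

**Separation.** Points with $F(p)\ne F(q)$ are separated by $F$. If $F(p)=F(q)$, choose discs $\Delta_p=\{|\zeta|^e<\varepsilon\}$ and $\Delta_q=\{|\zeta'|^{e'}<\varepsilon\}$ as above. Suppose that they contain equivalent points, with germs satisfying $\gamma^e=\delta^{e'}$. After a small shift of the base point, $\gamma(0)\ne0$. We can then write $\gamma=s^{e'}$ and $\delta=\omega s^e$, with $\omega^{e'}=1$.

So each $M$ takes the same value at $\zeta=s^{e'}$ and at $\zeta'=\omega s^e$, for an open set of $s$. By the identity theorem this holds whenever $|s|^{ee'}<\varepsilon$. At $s=0$ we obtain $p\sim q$. Hence $\mathcal S$ is Hausdorff.

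**Uniformization.** Since $a$ is real analytic, each real $x$ in the first copy is equivalent to $a(x)$ in the second. So $\mathcal S$ is a connected Riemann surface. It is not compact, because it carries the nonconstant holomorphic function $F$. Its universal cover is not the disc, by Liouville's theorem, because $\pi$ is nonconstant on each copy of $\mathbb C$. By the uniformization theorem, the universal cover is $\mathbb C$.

Lift $\pi$ on the two copies to entire functions $\alpha$ and $\tilde\alpha$ with $\alpha(0)=\tilde\alpha(a(0))$. Uniqueness of path lifting gives $\alpha=\tilde\alpha\circ a$ on $\mathbb R$. Finally, let $H_M$ be the pullback of $M$ from $\mathcal S$ to its universal cover. □
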